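\documentclass[11pt,reqno,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
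\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Orthogonal projections in the sharp JL lemma]
{Orthogonal Projections in the Sharp Johnson--Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Johnson and Lindenstrauss proved their lemma with an orthogonal projection.
Jain recently showed that general linear maps attain the optimal target
dimension $O(\eps^{-2}\log(2+\eps^2n))$. We show that orthogonal projections
need unused ambient dimensions to do the same, and we determine the tradeoff.
For $n\geq2d$ points in $\R^d\subseteq\R^{d+t}$, the rank needed for an
orthogonal projection with distortion $1+\eps$ is, in the worst case,
\[
 \Theta\left(\min\left\{d,\;
 \frac1{\eps^2}\log\left(2+\eps^2n+\frac n{t+1}\right)\right\}\right).
\]
The upper bound is attained, for all $\eps$ at once, by every sufficiently
long interval of coordinates in a single orthonormal basis. The main tool is a
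sharp discrepancy theorem for the orthogonal and unitary groups. It also
yields a uniformly bounded orthonormal basis of homogeneous polynomials for
the Hardy space of the complex ball in every dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A map $f$ from a finite set $X\subseteq\R^d$ to a Euclidean space has
\emph{distortion at most $1+\eps$} if the ratios
$\norm{f(x)-f(y)}/\norm{x-y}$, for distinct $x,y\in X$, are positive and lie
within a factor $1+\eps$ of one another. Euclidean dimension reduction asks
for such a map with target dimension as small as possible.

For $\abs X=n$ and $0<\eps<1/2$, Johnson and Lindenstrauss \cite{JL} showed
that a random orthogonal projection of rank $O(\eps^{-2}\log n)$ suffices; see
also \cite{DG}. Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK}
proved that some $n$-point sets require dimension
\begin{equation}\label{eq:known}
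 \Omega\bigl(\min\{d,n-1,D(n,\eps)\}\bigr),
 \qquad D(n,\eps)=\eps^{-2}\log(2+\eps^2n),
\end{equation}
even for nonlinear maps. The two bounds differ when $\eps$ is close to
$n^{-1/2}$. Jain \cite{Jain} closed the gap, confirming a conjecture of Larsen
and Nelson, by constructing a linear map that matches \eqref{eq:known}.

Jain's map is not an orthogonal projection. It is built from symmetric
contractions with a constant fraction of their eigenvalues equal to $\pm1$,
which are matrix analogues of the partial colorings of discrepancy theory. In
Spencer's theorem \cite{Spencer}, partial colorings are completed to a full
coloring at the cost of a constant factor. A full coloring here would be a
reflection, and each of its two eigenspaces would give an orthogonal
projection. This suggests the following question.
\begin{quote}
\emph{Can the sharp dimension bound be attained by rotating the configuration
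and deleting coordinates?}
\end{quote}

The answer depends on the room available for the rotation. Regard $\R^d$ as a
subspace of $\R^{d+t}$. Let $r_\perp(n,d,t,\eps)$ be the least $r$ such that,
for every $n$-point set $X\subseteq\R^d$, some orthogonal projection of
$\R^{d+t}$ of rank at most $r$ has distortion at most $1+\eps$ on $X$. Put
\[
 D_t(n,\eps)=\eps^{-2}\log\left(2+\eps^2n+\frac n{t+1}\right).
\]

\begin{theorem}\label{thm:main}
For all $d\geq2$, $n\geq2d$, $t\geq0$ and $0<\eps<1/2$,
\[
 r_\perp(n,d,t,\eps)=\Theta\bigl(\min\{d,D_t(n,\eps)\}\bigr).
\]
\end{theorem}

Thus, without extra dimensions, the classical bound
$\min\{d,\eps^{-2}\log n\}$ is optimal for orthogonal projections at every
accuracy, including those at which general linear maps do better. We prove the
upper bound in the following stronger form.

\begin{theorem}\label{thm:basis}
Let $n,d\geq2$ and $t\geq0$, and let $X\subseteq\R^d\subseteq\R^{d+t}$ have $n$
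points. There is an orthonormal basis $v_1,\ldots,v_{d+t}$ of $\R^{d+t}$ such
that, for every $0<\eps<1/2$ and every interval $J\subseteq[d+t]$ with
$\abs J\geq CD_t(n,\eps)$,
\[
 (1-\eps)\norm{x-y}^2
 \leq\frac{d+t}{\abs J}\sum_{i\in J}\ip{v_i}{x-y}^2
 \leq(1+\eps)\norm{x-y}^2
 \qquad(x,y\in X).
\]
Here $C$ is a universal constant.
\end{theorem}

\paragraph{\bf Remark.}
(i) An $r\times d$ contraction can be extended by $t$ columns to a matrix with
orthonormal rows exactly when at most $t$ of its $r$ singular values differ
from $1$. Theorem~\ref{thm:main} therefore also determines how many
exceptional singular values an optimal linear embedding must have. By the same
observation, its upper bound follows from \cite{Jain} when
$t\geq CD(n,\eps)$. For $t\leq n^{0.99}$ it follows from \cite{JL}.

\smallskip

(ii) If $d=\lfloor n/2\rfloor$ and $\eps^2n=\log n$, then
\[
 r_\perp\asymp\frac n{\log n}\log\left(\log n+\frac n{t+1}\right).
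\]
Even $n^{0.99}$ extra dimensions leave this of order $n$. Jain's bound
$n\log\log n/\log n$ is reached precisely when $t\geq n/(\log n)^{O(1)}$.

\smallskip

(iii) Theorem~\ref{thm:basis} strengthens \cite[Theorem~1.1]{Jain} even for
large $t$. With $t=n$, it gives one matrix in which every block of consecutive
rows satisfies the sharp bound. A hypothesis such as $n\geq2d$ is needed in
Theorem~\ref{thm:main}, since for $d\geq2n$ the space $\R^d$ already contains
$n$ unused dimensions.

\subsection{Full colorings}

Both upper bounds come from a discrepancy theorem in which the coloring is an
orthogonal or unitary matrix. Let $\F$ denote $\R$ or $\CC$.

\begin{theorem}\label{thm:group}
Let $A_1,\ldots,A_m\in\F^{k\times k}$ satisfy $\fro{A_\ell}\leq1$ and
\[
 \sum_{\ell\leq m}A_\ell A_\ell^*\preceq BkI,
 \qquad
 \sum_{\ell\leq m}A_\ell^*A_\ell\preceq BkI.
\]
Then there is $U\in\F^{k\times k}$ with $U^*U=I$ and
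\[
 \max_{\ell\leq m}\abs{\tr(A_\ell^*U)}\leq C\sqrt{\frac{\log(2+B)}k},
\]
where $C$ is a universal constant.
\end{theorem}

A Haar-random matrix gives this bound with $m$ in place of $B$. For
constraints spread evenly over all directions, $B$ is of order $m/k^2$, the
parameter that appears in \cite{Jain}. For an arbitrary family, we leave the
most heavily constrained directions uncolored.

\begin{corollary}\label{cor:partial}
Let $w_1,\ldots,w_m\in\R^k$ be unit vectors and let $0\leq t\leq k/2$ be an
integer. There is a symmetric matrix $Q$ with eigenvalues in $\{0,1,-1\}$ such
that $\dim\ker Q=t$, $\abs{\tr Q}\leq1$, and
\[
 \max_{\ell\leq m}\abs{w_\ell^\T Qw_\ell}
 \leq C\sqrt{\frac1k\log\left(2+\frac m{k(t+1)}\right)}.
\]
\end{corollary}

Taking $t=\lfloor k/2\rfloor$ recovers \cite[Proposition~3.1]{Jain}.

\medskip

\paragraph{\bf Remark.}
Both statements are sharp. The obstruction is that a net of a low-dimensional
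sphere cannot be rotated into a small cube, an observation used by Kashin and
Szarek \cite{KS} in their work on Knaster's problem. Take mutually orthogonal
$s$-dimensional subspaces $V_1,\ldots,V_p\subseteq\R^k$ with $ps\geq2t$. Let
$\mathcal N$ be a union of $1/2$-nets of their unit spheres, each of size at
most $5^s$. If all but $t$ singular values of $Q$ equal $1$, then
\[
 \sum_{i\leq k}\sum_{j\leq p}\norm{P_{V_j}Q^\T e_i}^2\geq ps-t\geq ps/2.
\]
Hence $\abs{e_i^\T Qu}\geq\sqrt{s/(8k)}$ for some $i$ and some
$u\in\mathcal N$. With $t=0$ and $p=1$, the matrices $e_iu^\T$ show that
Theorem~\ref{thm:group} is sharp for $B=5^s$, $1\leq s\leq k$. For symmetric
$Q$, polarization gives the same lower bound on one of the at most $2kp5^s$
normalized nonzero vectors $e_i\pm u$. Choosing $p=\lceil2(t+1)/s\rceil$ shows
that, for $k\geq4$, $t\leq k/4$ and $m\geq20k(t+1)$, the bound in
Corollary~\ref{cor:partial}, truncated at $1$, has the right order.

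\subsection{Uniformly bounded bases}

Let $\mathcal H_{d,q}$ be the space of homogeneous holomorphic polynomials of
degree $q$ on $\CC^d$. We give it the $L^2$ norm of the uniform probability
measure on the unit sphere. The Hardy space of the ball is the orthogonal sum
of these spaces.

Bourgain constructed orthonormal bases of $\mathcal H_{d,q}$ that are bounded
on the sphere independently of $q$, first for $d=2$ \cite{B85} and later for
$d=3$ \cite{B16}. In every dimension, Shiffman \cite{Shiffman} found uniformly
bounded orthonormal systems spanning a positive proportion of the space. Marzo
and Ortega-Cerd\`a \cite{MO} reached any proportion less than $1$. These works
leave open the existence of a full basis for $d\geq4$. Passing from a partial
system to a basis is again the problem of completing a partial coloring, and
Theorem~\ref{thm:group} applies.

\begin{theorem}\label{thm:hardy}
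For all $d\geq2$ and $q\geq1$, the space $\mathcal H_{d,q}$ has an orthonormal
basis whose elements are bounded by $C\sqrt{d\log d}$ on the unit sphere,
where $C$ is a universal constant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hardy} given Theorem~\ref{thm:group}]
On unit vectors modulo phase, use the metric
$\rho(z,w)=(1-\abs{\ip zw}^2)^{1/2}$. A ball of radius $a\leq1$ has measure
$a^{2(d-1)}$. Let $Z$ be a maximal $1/(20\sqrt q)$-separated set.

We first check that $\sup\abs f\leq2\max_Z\abs f$ for $f\in\mathcal H_{d,q}$.
Suppose that $\abs{f(z)}=\sup\abs f=1$. Up to phase, a nearest point of $Z$ is
$w=(z+\zeta_0z')/\sqrt{1+\abs{\zeta_0}^2}$, where $z'\perp z$ is a unit vector
and $\abs{\zeta_0}\leq1/(10\sqrt q)$. The polynomial $g(\zeta)=f(z+\zeta z')$
is bounded by $\sqrt e$ for $\abs\zeta\leq1/\sqrt q$. The Schwarz lemma gives
$\abs{g(\zeta_0)-g(0)}\leq3/10$, so $\abs{f(w)}\geq0.7e^{-1/200}>1/2$.

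Identify $\mathcal H_{d,q}$ isometrically with $\CC^k$. Its reproducing kernel
is $k\ip zw^q$. Thus $f(z)=\sqrt k\,\kappa_z^*f$ for unit vectors $\kappa_z$
satisfying $\abs{\kappa_z^*\kappa_w}\leq e^{-q\rho(z,w)^2/2}$. By comparing
measures, a ball of radius $j/\sqrt q$ contains at most $(41j)^{2d}$ points of
$Z$. The absolute row sums of the Gram matrix of $(\kappa_z)_{z\in Z}$ are
therefore at most
\[
 B:=\sum_{j\geq1}(41j)^{2d}e^{-(j-1)^2/2}\leq(Cd)^d.
\]
It follows that $\sum_z\kappa_z\kappa_z^*\preceq BI$ and, taking traces, that
$\abs Z\leq Bk$. The matrices $\kappa_ze_i^*$, for $z\in Z$ and $i\leq k$,
thus satisfy the hypotheses of Theorem~\ref{thm:group}. The columns of the
resulting unitary matrix form an orthonormal basis bounded by
$C\sqrt{\log(2+B)}$ on $Z$, and hence by twice this on the sphere.
\end{proof}

\subsection{Proof overview}\label{sec:overview}

Corollary~\ref{cor:partial} leaves a kernel. Exchanging this kernel with
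unused directions turns $Q$ into a reflection and does not change the
prescribed quadratic forms. We then iterate as in \cite{Jain}, but recurse
into both eigenspaces, passing some unused directions to each. This gives
Theorem~\ref{thm:basis}. The lower bound adapts the example of nets above.

Theorem~\ref{thm:group} does not follow by repeating the partial coloring of
\cite{Jain}, because a constraint may concentrate on the uncolored subspace.
Instead we move all singular values towards $1$ together. Call a matrix
\emph{flat} if it has small inner product with every $A_\ell$. The proof rests
on two facts.

First, a Gaussian matrix, normalized to have operator norm of order one, is
typically within operator distance $O(\eta)$ of a matrix whose inner products
with the $A_\ell$ are $O(\sqrt{\log(B/\eta)/k})$. By Talagrand's comparison
theorem, the same holds for subgaussian matrices. Second, a matrix whose
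singular values lie in $[1-3\gamma,1-\gamma]$ is, up to an error much smaller
than $\gamma$, the mean of a random orthogonal matrix with subgaussian
fluctuations of size $\sqrt{\gamma/k}$. Replacing the fluctuation by its flat
approximation halves $\gamma$ at a cost of
$O(\sqrt{\gamma\log(B/\gamma)/k})$, and these costs are summable. The scheme
of repeated truncation resembles that of Lyubarskii and Vershynin \cite{LV}
for vectors.

To prove the first fact, we split a matrix Brownian motion into two
martingales. The walks of Lovett and Meka \cite{LM} and of Jain freeze a
constraint when it reaches its barrier. We slow it down gradually, in the
manner of the Dikin walk \cite{KN}. As in Bansal and Garg \cite{BG}, the
covariance of the constraints is then dominated by a diagonal matrix. This
lets us show that the discarded motion has small variance in every direction
of $\R^k$. Its operator norm must be bounded without losing a factor
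$\sqrt{\log k}$. Bounds of this kind are known for Gaussian matrices
\cite{BBvH}. We prove the martingale version we need with a moving barrier,
following Batson, Spielman, and Srivastava \cite{BSS}.

\subsection{Notation}

We write $[N]=\{1,\ldots,N\}$, and $P_V$ for the orthogonal projection onto
$V$. The operator and Frobenius norms are $\op\cdot$ and $\fro\cdot$. Both
$\F^{k\times k}$ and the space $\Sym_k$ of real symmetric matrices are real
Euclidean spaces under $\ip AB=\operatorname{Re}\tr(A^*B)$. Standard Gaussians
and Brownian motions refer to this structure, and $\preceq$ is the
semidefinite order. A random vector $\xi$ is \emph{$s$-subgaussian} if
$\E e^{\ip\xi y}\leq e^{s^2\ip yy/2}$ for all $y$. The letters $c,C$ and all
implied constants are universal, and $\log$ has base $e$.

\subsection*{AI disclosure}
This paper was written by an AI model, taking \cite{Jain} as its starting
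point.

\section{Dimension reduction by iterated splitting}\label{sec:reduction}

Here we derive Corollary~\ref{cor:partial} and Theorems~\ref{thm:basis}
and~\ref{thm:main} from Theorem~\ref{thm:group}.

\begin{proof}[Proof of Corollary~\ref{cor:partial} given
Theorem~\ref{thm:group}]
Put $\Lambda=\log(2+m/(k(t+1)))$. If $k<8$ or $\Lambda>k$, any matrix with the
required spectrum will do, so assume otherwise. Let $V$ be spanned by $t$
leading eigenvectors of $\sum_\ell w_\ell w_\ell^\T$. This matrix has trace
$m$, so its restriction to $V^\perp$ has norm at most $m/(t+1)$.

If $k-t$ is even, let $v=0$. Otherwise choose a unit vector $v\in V^\perp$
with $\max_\ell\ip v{w_\ell}^2\leq C\log(2m)/k$; a random one has this
property with positive probability. Since $\log(2m)\leq\Lambda+C\log k$, this
bound is $O(\sqrt{\Lambda/k})$.

Split $V^\perp\cap v^\perp$ into two orthogonal copies of $\R^h$, where
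$h=\lfloor(k-t)/2\rfloor\geq k/8$. Let $a_\ell,b_\ell$ be the components of
$w_\ell$ in them. The matrices $a_\ell b_\ell^\T$ satisfy the hypotheses of
Theorem~\ref{thm:group} with $B=m/(h(t+1))$. Hence some orthogonal $U$ has
$\abs{a_\ell^\T Ub_\ell}\leq C\sqrt{\Lambda/k}$ for all $\ell$. Let $Q$ be $0$
on $V$, the identity on $\R v$, and
$\left(\begin{smallmatrix}0&U\\U^\T&0\end{smallmatrix}\right)$ on the rest.
Then $w_\ell^\T Qw_\ell=2a_\ell^\T Ub_\ell+\ip v{w_\ell}^2$, which gives the
claim.
\end{proof}

\begin{lemma}\label{lem:split}
Let $k\geq2$ and $0\leq t\leq k/2$ be integers, and let
$u_1,\ldots,u_m\in\R^k$ be unit vectors whose span has codimension at least
$t$. There is an orthogonal decomposition $\R^k=W_+\oplus W_-$, with
dimensions differing by at most one, such that
\[
 \abs{2\norm{P_{W_\pm}u_\ell}^2-1}
 \leq C\sqrt{\frac1k\log\left(2+\frac m{k(t+1)}\right)}
 \qquad(\ell\leq m).
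\]
Moreover, the span of the vectors $P_{W_\pm}u_\ell$ has codimension at least
$\lfloor t/3\rfloor$ in $W_\pm$.
\end{lemma}

\begin{proof}
Let $s=\lfloor t/3\rfloor$. Write $\R^k=V\oplus F_0\oplus F_+\oplus F_-$
orthogonally, where $V$ contains the $u_\ell$ and the other summands have
dimension $s$. Since $\dim V\geq k/2\geq2s$, Corollary~\ref{cor:partial}
provides $Q$ on $V$ with a kernel of dimension $s$. Define $R$ to agree with
$Q$ on the range of $Q$, to exchange $\ker Q$ and $F_0$ by an isometry and its
inverse, and to equal $\pm I$ on $F_\pm$. Then $R$ is symmetric, $R^2=I$,
$\abs{\tr R}\leq1$, and $u_\ell^\T Ru_\ell=u_\ell^\T Qu_\ell$.

Take $W_\pm=\ker(I\mp R)$. The estimate follows from $2P_{W_\pm}=I\pm R$ and
$s+1\geq(t+1)/3$. Finally, $F_\pm\subseteq W_\pm$ is orthogonal to every
$P_{W_\pm}u_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Write $N=d+t$ and $k_j=2^{-j}N$, and set
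\[
 \Lambda(x)=\log\left(2+\frac nx+\frac n{t+1}\right),
 \qquad
 \delta(x)=\sqrt{\frac{\Lambda(x)}x}.
\]
We will use the inequalities
\begin{equation}\label{eq:regular}
 \delta(2x)\leq\delta(x)/\sqrt2,
 \qquad
 \Lambda(y)\leq\Lambda(x)\leq\Lambda(y)+\log(y/x)\quad(x\leq y).
\end{equation}

\paragraph{\bf The tree of subspaces.}
Let $j_0\geq0$ be least with $k_{j_0}\leq8n$. If $j_0=0$, put
$t_0=\min\{t,\lfloor N/2\rfloor\}$. Otherwise put $t_j=n$ for $j\leq j_0$. For
$j>j_0$, put $t_j=\lfloor t_{j-1}/3\rfloor$.

Start with $\R^N$ at depth $0$. While $k_j\geq2$, split each subspace $W$ at
depth $j$ by Lemma~\ref{lem:split} with parameter $t_j$, applied to the
normalized nonzero vectors $P_W(x-y)$, $x,y\in X$. Subspaces at depth $j$ have
dimension $\lfloor k_j\rfloor$ or $\lceil k_j\rceil$. Let us check the
hypotheses on $t_j$. They are clear if $j=j_0=0$. If $j_0>0$ and $j\leq j_0$,
they hold because $\dim W\geq4n$ and the differences span fewer than $n$
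dimensions. For $j>j_0$ they follow inductively from the last assertion of the
lemma.

For $j\geq j_0$, we have
\[
 t_j+1\geq3^{j_0-j}(t_{j_0}+1)
 \geq\left(\frac{k_j}{8n}\right)^2\min\{t+1,n,k_j/2\}.
\]
Each split involves at most $n^2$ vectors. Consequently, the error in
Lemma~\ref{lem:split} is at most $C\delta(k_j)$ at every depth $j$.

Choose an orthonormal basis in each leaf, and list the leaves from left to
right. Each node of the tree then corresponds to an interval of $[N]$.

\medskip

\paragraph{\bf Intervals of coordinates.}
Fix a normalized difference $u$, and put
$\mu(S)=N\sum_{i\in S}\ip{v_i}u^2$ for $S\subseteq[N]$. For a node $S$ at
depth $j$, we have $\mu(S)=k_j\prod_{i<j}(1+\theta_i)$ with
$\abs{\theta_i}\leq C\delta(k_i)$. By \eqref{eq:regular},
\begin{equation}\label{eq:node}
 \abs{\mu(S)-k_j}\leq k_j\bigl(e^{C\delta(k_j)}-1\bigr).
\end{equation}

Let $J$ be an interval of length $r\geq KD_t(n,\eps)$, where $K$ is a large
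constant. Then $r\geq\eps^{-2}$, so $\delta(r)\leq\eps/\sqrt K$. Put
$a=r\delta(r)=\Lambda(r)/\delta(r)$. We have $1\leq a\leq r$, and
\[
 \delta(a)^2\leq\delta(r)\,\frac{\Lambda(r)+\log(1/\delta(r))}{\Lambda(r)}
 \leq C.
\]
Let $j_*$ be the largest depth with $k_{j_*}\geq a$. By \eqref{eq:node}, every
node $S$ at a depth $j\leq j_*$ satisfies
$\abs{\mu(S)-\abs S}\leq C\sqrt{k_j\Lambda(k_j)}$.

The interval $J$ is a disjoint union of such nodes, at most two from each
depth, and at most two further pieces, each contained in a node of depth
$j_*$. These pieces have cardinality and $\mu$-measure $O(a)$. Using
\eqref{eq:regular} once more,
\[
 \abs{\mu(J)-r}
 \leq Ca+C\sum_{j:\,k_j\leq2r}\sqrt{k_j\Lambda(k_j)}
 \leq Cr\delta(r).
\]
This is at most $\eps r$ when $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, use the better of $P_{\R^d}$ and the projection given by
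Theorem~\ref{thm:basis} with accuracy $\eps/3$.

For the lower bound, put $p=t+1$. In view of \eqref{eq:known}, it is enough to
show that
\begin{equation}\label{eq:lower}
 r_\perp\gtrsim\min\{d,\eps^{-2}\log(2+n/p)\}.
\end{equation}
This also follows from \eqref{eq:known} if $288\eps^2p>1$, if $n<100p$, or if
$d\leq\eps^{-2}$. Outside these cases,
\[
 s=\min\{\lfloor d/p\rfloor,\lfloor\log_5(n/(4p))\rfloor\}\geq2,
\]
and $s/\eps^2$ is at least a constant multiple of the right side of
\eqref{eq:lower}.

Let $V_1,\ldots,V_p\subseteq\R^d$ be mutually orthogonal coordinate subspaces
of dimension $s$, with sum $V$. Let $X$ contain $0$, the vectors
$e_1,\ldots,e_d$, and a $1/2$-net of size at most $5^s$ in the unit sphere of
each $V_j$. These are at most $1+d+n/4\leq n$ points, and we add others
arbitrarily to reach $n$.

Suppose that an orthogonal projection $P$ of rank $r$ has distortion at most
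$1+\eps$ on $X$. Let $M$ be its compression to $\R^d$. For a suitable
$\lambda>0$, the matrix $\Delta=M-\lambda I$ satisfies
$\abs{z^\T\Delta z}\leq\lambda\eps\norm z^2$ for all $z\in X-X$. In
particular, $r\geq\tr M\geq\lambda d/2$, so we may assume that
$\lambda\leq1/4$.

Polarization gives $\abs{u^\T\Delta e_i}\leq3\lambda\eps$ for each net point
$u$, whence $\norm{P_{V_j}\Delta e_i}\leq6\lambda\eps$. Square and sum over
$j$, and then over all $e_i$ or over those in $V$. This yields
\begin{equation}\label{eq:frobenius}
 \fro{\Delta P_V}^2\leq36\lambda^2\eps^2pd,
 \qquad
 \fro{P_V\Delta P_V}^2\leq36\lambda^2\eps^2p^2s\leq\lambda^2ps/8.
\end{equation}
The subspace $W=\{v\in V:Pv\in\R^d\}$ has dimension $h\geq ps-t\geq ps/2$. The
second bound in \eqref{eq:frobenius} gives
$\abs{\tr(P_W\Delta)}\leq\lambda h/2$, so $\tr(P_WM)\geq\lambda h/2$. For
$v\in W$, we have $\norm{Mv}^2=\norm{Pv}^2=v^\T Mv$. Therefore
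\[
 \fro{\Delta P_V}^2\geq\fro{\Delta P_W}^2
 =(1-2\lambda)\tr(P_WM)+\lambda^2h\geq\lambda ps/8.
\]
Comparing this with the first bound in \eqref{eq:frobenius}, we obtain
$r\geq\lambda d/2\geq s/(576\eps^2)$, which proves \eqref{eq:lower}.
\end{proof}

\section{Proof of the full-coloring theorem}\label{sec:coloring}

The following proposition says that a Gaussian matrix can be made flat by a
perturbation of small operator norm. We prove it in
Section~\ref{sec:decomposition}.

\begin{proposition}\label{prop:gaussian}
Let $B\geq1$ and $0<\eta\leq1/2$. Suppose that $A_1,\ldots,A_m\in\Sym_k$
satisfy $\fro{A_\ell}\leq1$ and $\sum_\ell A_\ell^2\preceq BkI$. With
probability at least $3/4$, a standard Gaussian $G\in\Sym_k$ can be written as
$G=H+E$, where $H,E\in\Sym_k$ and
\[
 \max_{\ell\leq m}\abs{\ip{A_\ell}H}\leq C\sqrt{\log(B/\eta)},
 \qquad
 \op E\leq C\eta\sqrt k.
\]
\end{proposition}

For the rest of this section, fix matrices as in Theorem~\ref{thm:group}. We
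may assume that $B\geq1$. Define the seminorm
$\disc(Y)=\max_\ell\abs{\tr(A_\ell^*Y)}$.

\begin{corollary}\label{cor:subgaussian}
Let $\xi\in\F^{k\times k}$ be $s$-subgaussian and let $0<\eta\leq1/2$. With
positive probability, $\xi=H+E$ with
\[
 \disc(H)\leq Cs\sqrt{\log(B/\eta)},
 \qquad
 \op E\leq Cs\eta\sqrt k.
\]
\end{corollary}

\begin{proof}
Consider the seminorm
\[
 \|Y\|=\inf_{Y=H+E}\max\left\{
 \frac{\disc(H)}{\sqrt{\log(B/\eta)}},\frac{\op E}{\eta\sqrt k}\right\}.
\]
Regard
$\iota(Y)=a\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ as a
real symmetric matrix of order $2k$ or $4k$, with $a=1/\sqrt2$ for $\F=\R$ and
$a=1/2$ for $\F=\CC$. The map $\iota$ is a Frobenius isometry, so its adjoint
$\iota^*$ takes standard Gaussians to standard Gaussians. Also, $\iota$
multiplies nuclear norms by at most $2$, so $\op{\iota^*E}\leq2\op E$.

Apply Proposition~\ref{prop:gaussian} to the matrices $\iota(A_\ell)$,
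together with $\iota(iA_\ell)$ when $\F=\CC$, and map the decomposition back
by $\iota^*$. A standard Gaussian $G\in\F^{k\times k}$ then satisfies
$\Prob\{\|G\|\leq C\}\geq3/4$. By Fernique's inequality, $\E\|G\|\leq C$.
Talagrand's comparison theorem (\cite{Talagrand}; see
\cite[Section~8.6]{Vershynin}) states that $\E\|\xi\|\leq Cs\,\E\|G\|$ for
every seminorm and every $s$-subgaussian $\xi$. The claim follows.
\end{proof}

In what follows, ``unitary'' means orthogonal when $\F=\R$.

\begin{lemma}\label{lem:round}
Let $0<\gamma<1/3$, and suppose that all singular values of
$Y\in\F^{k\times k}$ lie in $[1-3\gamma,1-\gamma]$. There is a random unitary
matrix $R$ such that $R-\E R$ is $6\sqrt{\gamma/k}$-subgaussian and
\[
 \op{\E R-Y}\leq9\gamma/k+C\gamma^2.
\]
\end{lemma}

\begin{proof}
Take the polar decomposition $Y=U(I-\Gamma)$, so that
$\gamma I\preceq\Gamma\preceq3\gamma I$. Let $G$ have independent centered
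Gaussian entries in $\F$ with $\E\abs{G_{ij}}^2=1$, circularly symmetric in
the complex case. Set
\[
 S=\frac{\Gamma^{1/2}(G-G^*)\Gamma^{1/2}}{\sqrt{\tr\Gamma}},
 \qquad R=Ue^S.
\]
Since $S$ is skew-adjoint, $R$ is unitary. In the Frobenius norm, $G\mapsto S$
is $6\sqrt{\gamma/k}$-Lipschitz and the exponential is $1$-Lipschitz on
skew-adjoint matrices. Gaussian concentration gives the subgaussian bound.

We have $\E G\Gamma G^*=\E G^*\Gamma G=(\tr\Gamma)I$, while $\E G\Gamma G$
equals $\Gamma$ over $\R$ and $0$ over $\CC$. Hence
\[
 \op{\tfrac12\E S^2+\Gamma}\leq\op\Gamma^2/\tr\Gamma\leq9\gamma/k.
\]
The law of $S$ is symmetric, so $\E e^S=\E\cosh S$. The eigenvalues of $S$ are
imaginary, so $\op{\cosh S-I-S^2/2}\leq\op S^4/24$. Finally,
$\E\op S^4\leq C\gamma^2$ because $\E\op G^4\leq Ck^2$. Combining these
estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group} given
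Proposition~\ref{prop:gaussian}]
Every unitary $U$ has $\disc(U)\leq\sqrt k$, so we may assume that $k\geq200$.
Let $\gamma_0$ be a small universal constant and put
$\gamma_j=2^{-j}\gamma_0$. We construct matrices $Y_j$ with singular values in
$[1-3\gamma_j,1-\gamma_j]$.

Let $R$ be the unitary polar factor of a standard Gaussian
$G\in\F^{k\times k}$. By invariance, $\E[G\mid R]=\alpha R$, where
$\alpha=k^{-1}\E\tr(G^*G)^{1/2}\geq c\sqrt k$. Jensen's inequality shows that
$R$ is $C/\sqrt k$-subgaussian. Apply Corollary~\ref{cor:subgaussian} with
$\eta=\gamma_0^2$. We obtain $H$ within operator distance
$C\gamma_0^2\leq\gamma_0/2$ of a unitary matrix. Then $Y_0=(1-2\gamma_0)H$ has
the required singular values, and $\disc(Y_0)\leq C\sqrt{\log(2+B)/k}$.

Given $Y_j$, take $R$ from Lemma~\ref{lem:round}, and apply
Corollary~\ref{cor:subgaussian} to $R-\E R$ with $\eta=\gamma_j$. For some
realization, $R-\E R=H+E$ with
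\[
 \disc(H)\leq C\sqrt{\frac{\gamma_j\log(B/\gamma_j)}k},
 \qquad
 \op E\leq C\gamma_j^{3/2}.
\]
If $\gamma_0$ is small enough, then
\[
 \op{Y_j+H-R}\leq\op{Y_j-\E R}+\op E\leq\gamma_j/5.
\]
Set $Y_{j+1}=(1-\gamma_j)(Y_j+H)$. Its singular values lie in
$[1-\frac65\gamma_j,1-\frac45\gamma_j]$, which is contained in
$[1-3\gamma_{j+1},1-\gamma_{j+1}]$. Moreover,
$\disc(Y_{j+1})\leq\disc(Y_j)+\disc(H)$.

Any limit point $U$ of the bounded sequence $(Y_j)$ is unitary, and
\[
 \disc(U)\leq\disc(Y_0)+C\sum_{j\geq0}\sqrt{\frac{\gamma_j\log(B/\gamma_j)}k}
 \leq C\sqrt{\frac{\log(2+B)}k}.\qedhere
\]
\end{proof}

\section{Construction of the Gaussian decomposition}\label{sec:decomposition}

It remains to prove Proposition~\ref{prop:gaussian}. From now on, $t$ denotes
time. We need the following bound for matrix martingales.

\begin{lemma}\label{lem:barrier}
Let $M_t=\sum_\alpha\int_0^tY_\alpha(s)\,dW_\alpha(s)$, where the $W_\alpha$
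are finitely many independent standard Brownian motions and the $Y_\alpha$ are
bounded predictable processes in $\Sym_k$. Let $\sigma,\nu>0$, and suppose
that at all times
\[
 \sum_\alpha Y_\alpha^2\preceq\sigma^2I,
 \qquad
 \sum_\alpha(v^\T Y_\alpha w)^2\leq\nu^2
 \quad\text{for all unit vectors }v,w.
\]
Then
\[
 \Prob\Bigl\{\sup_{t\leq1}\lambda_{\max}(M_t)
 \geq16\sqrt{\sigma\nu}\,k^{1/4}\Bigr\}\leq\frac1{100}.
\]
The second hypothesis follows from the first when $\nu=\sigma$.
\end{lemma}

\begin{proof}
Put $a=\sqrt{\sigma\nu}\,k^{1/4}$, $X_t=a(1+15t)I-M_t$, and
$\phi_t=\tr X_t^{-2}$. Stop when $\phi_t$ reaches $100\phi_0=100k/a^2$. Up to
that time, $X_t$ is positive definite. Denote its eigenvalues by $x_i$, and in
an eigenbasis let $s_{ij}=\sum_\alpha(Y_\alpha)_{ij}^2$. By It\^o's formula,
the drift of $\phi_t$ is
\[
 -30a\sum_ix_i^{-3}
 +\sum_{i,j}s_{ij}\bigl(2x_i^{-3}x_j^{-1}+x_i^{-2}x_j^{-2}\bigr)
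 \leq\sum_ix_i^{-3}\Bigl(-30a+3\sum_js_{ij}x_j^{-1}\Bigr).
\]
Here we used $s_{ij}=s_{ji}$ and
$2x_i^{-2}x_j^{-2}\leq x_i^{-3}x_j^{-1}+x_i^{-1}x_j^{-3}$. The hypotheses give
$s_{ij}\leq\nu^2$ and $\sum_js_{ij}\leq\sigma^2$. By Cauchy--Schwarz,
\[
 \sum_js_{ij}x_j^{-1}\leq\sigma\nu\sqrt{\phi_t}\leq10a.
\]
The stopped process is thus a nonnegative supermartingale, and it reaches
$100\phi_0$ with probability at most $1/100$. If it does not, then
$\lambda_{\max}(M_t)<16a$ for all $t\leq1$. The last assertion follows from
$\abs{v^\T Y_\alpha w}\leq\norm{Y_\alpha w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
Discard any zero matrices. After doubling $B$, we may assume that the family
is closed under negation, so that it suffices to bound $\ip{A_\ell}H$ from
above. Put $\Lambda=\log(B/\eta)\geq\log2$, and note that
\[
 B\leq e^\Lambda,\qquad\eta\geq e^{-\Lambda},\qquad
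 \sum_\ell\fro{A_\ell}^2\leq Bk^2.
\]

Suppose first that $k<e^{200\Lambda}$. For $x\geq\sqrt2$,
\[
 \Prob\{\ip{A_\ell}G>x\}\leq e^{-x^2/(2\fro{A_\ell}^2)}
 \leq\fro{A_\ell}^2e^{-x^2/2}.
\]
A union bound with $x=30\sqrt\Lambda$ shows that we may take $H=G$ and $E=0$.
We therefore assume that $k\geq e^{200\Lambda}$.

\medskip

\paragraph{\bf The slowed process.}
Set $b=20\sqrt\Lambda$, and for $z<b$ let
\[
 \omega(z)=\frac1{\sinh^2(\sqrt\Lambda\,(b-z))}.
\]
Direct calculation gives
\begin{equation}\label{eq:omega}
 \omega(0)\leq e^{-20\Lambda},\qquad
 (\omega')^2=4\Lambda\omega^2(1+\omega),\qquad
 \omega''=\Lambda(4\omega+6\omega^2).
\end{equation}
Suppose that $H\in\Sym_k$ has $Z_\ell:=\ip{A_\ell}H<b$ for all $\ell$. Write
$\omega_\ell=\omega(Z_\ell)$ and $\omega_\ell'=\omega'(Z_\ell)$. Define
operators on $\Sym_k$ by
\[
 \mathcal WY=\sum_\ell\omega_\ell\ip{A_\ell}YA_\ell,
 \qquad
 \mathcal C=(\Id+\mathcal W)^{-1},
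\]
and define the potentials
\[
 \Psi=\sum_\ell\fro{A_\ell}^2\omega_\ell^8,
 \qquad
 \Phi=\sum_\ell\omega_\ell A_\ell^2.
\]
Let $G_t$ be standard Brownian motion in $\Sym_k$, and solve
\[
 dH_t=\mathcal C(H_t)\,dG_t,\qquad H_0=0.
\]
Let $\tau$ be the first time at which $t=1$, $\Psi=k^2$, or
$\lambda_{\max}(\Phi)=\eta^4k$. By \eqref{eq:omega}, both potentials start
below these thresholds. The coefficient $\mathcal C$ is smooth and bounded,
and the condition $\Psi\leq k^2$ keeps every $Z_\ell$ away from $b$. Hence the
solution exists up to time $\tau$, where we stop all processes. Throughout,
\begin{equation}\label{eq:invariants}
 Z_\ell<b,\qquad
 \omega_\ell\fro{A_\ell}^2\leq k^{1/4},\qquad
 \Phi\preceq\eta^4kI.
\end{equation}

\medskip

\paragraph{\bf Covariance of the constraints.}
Since $\mathcal C^2\preceq\mathcal C$, every $Y\in\Sym_k$ satisfies
\[
 \fro{\mathcal CY}^2\leq\ip Y{\mathcal CY}
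 =\sup_{X\in\Sym_k}\Bigl\{2\ip YX-\fro X^2
 -\sum_\ell\omega_\ell\ip{A_\ell}X^2\Bigr\}.
\]
It follows that, for all real $y_1,\ldots,y_m$,
\begin{equation}\label{eq:covariance}
 \fro{\mathcal CA_\ell}^2\leq\frac1{1+\omega_\ell},
 \qquad
 \Bigl\|\mathcal C\sum_\ell y_\ell A_\ell\Bigr\|_F^2
 \leq\sum_\ell\frac{y_\ell^2}{\omega_\ell}.
\end{equation}
For the first bound, use $\fro X^2\geq\ip{A_\ell}X^2$ and drop the other terms
of the sum. For the second, drop $\fro X^2$ and maximize term by term.

Now $dZ_\ell=\ip{\mathcal CA_\ell}{dG_t}$. It\^o's formula, \eqref{eq:omega},
and the first bound in \eqref{eq:covariance} give
\begin{equation}\label{eq:ito}
 d\omega_\ell=\omega_\ell'\,dZ_\ell+\beta_\ell\,dt,\qquad
 \beta_\ell\leq3\Lambda\omega_\ell,\qquad
 d[\omega_\ell]_t\leq4\Lambda\omega_\ell^2\,dt,
\end{equation}
where $[\,\cdot\,]_t$ is the quadratic variation.

\medskip

\paragraph{\bf The scalar potential.}
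By \eqref{eq:ito}, the drift of $\omega_\ell^8$ is at most
$(8\cdot3+28\cdot4)\Lambda\omega_\ell^8=136\Lambda\omega_\ell^8$. The stopped
process $e^{-136\Lambda t}\Psi_t$ is therefore a supermartingale, and
\[
 \Prob\{\Psi_\tau=k^2\}\leq e^{136\Lambda}B\omega(0)^8
 \leq e^{-23\Lambda}<\frac1{100}.
\]

\medskip

\paragraph{\bf The matrix potential.}
Again by \eqref{eq:ito}, for $t\leq\tau$,
\[
 e^{-3\Lambda t}\Phi_t\preceq\Phi_0+M_t,
 \qquad
 M_t=\int_0^te^{-3\Lambda s}\sum_\ell\omega_\ell'A_\ell^2\,dZ_\ell(s).
\]
Fix an orthonormal basis $(F_\alpha)$ of $\Sym_k$. With respect to the
Brownian motions $\ip{F_\alpha}{G_t}$, the coefficients of $M$ are
$Y_\alpha=e^{-3\Lambda t}\sum_\ell\omega_\ell'
\ip{\mathcal CA_\ell}{F_\alpha}A_\ell^2$. The second bound in
\eqref{eq:covariance}, with $y_\ell=\omega_\ell'\,v^\T A_\ell^2w$, yields
\[
 \sum_\alpha(v^\T Y_\alpha w)^2
 \leq4\Lambda\sum_\ell\omega_\ell(1+\omega_\ell)(v^\T A_\ell^2w)^2.
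\]
Sum over $v$ in an orthonormal basis and apply \eqref{eq:invariants} to get
\[
 \sum_\alpha Y_\alpha^2
 \preceq4\Lambda\sum_\ell\omega_\ell(1+\omega_\ell)A_\ell^4
 \preceq8\Lambda k^{1/4}\Phi\preceq8\Lambda k^{5/4}I.
\]
Use Lemma~\ref{lem:barrier} with $\sigma=\nu=\sqrt{8\Lambda}\,k^{5/8}$. With
probability at least $99/100$,
\[
 \lambda_{\max}(\Phi_\tau)
 \leq e^{3\Lambda}\bigl(Bke^{-20\Lambda}+46\sqrt\Lambda\,k^{7/8}\bigr)
 \leq\bigl(e^{-16\Lambda}+46\sqrt\Lambda\,e^{-22\Lambda}\bigr)k
 <\eta^4k.
\]
Together with the bound on $\Psi$, this shows that
$\Prob\{\tau=1\}\geq98/100$.

\medskip

\paragraph{\bf The discarded motion.}
For $t\leq\tau$, let $E_t=G_t-H_t$. This martingale has coefficients
$Y_\alpha=(\Id-\mathcal C)F_\alpha$. Given unit vectors $v,w$, put
$X=(vw^\T+wv^\T)/2$. Since $(x/(1+x))^2\leq\min\{1,x\}$ for $x\geq0$, the
operator $(\Id-\mathcal C)^2$ is dominated both by $\Id$ and by $\mathcal W$.
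Thus
\[
 \sum_\alpha(v^\T Y_\alpha w)^2=\fro{(\Id-\mathcal C)X}^2
 \leq\min\Bigl\{1,\sum_\ell\omega_\ell(v^\T A_\ell w)^2\Bigr\}.
\]
Summing over $v$ as before gives
$\sum_\alpha Y_\alpha^2\preceq\Phi\preceq\eta^4kI$. Apply
Lemma~\ref{lem:barrier} to $E_t$ and $-E_t$, with $\sigma=\eta^2\sqrt k$ and
$\nu=1$. We find that $\op{E_\tau}\leq16\eta\sqrt k$ with probability at least
$98/100$.

With probability at least $96/100$, the standard Gaussian $G_1$ therefore
equals $H_1+E_1$, where
\[
 \max_\ell\abs{\ip{A_\ell}{H_1}}<20\sqrt\Lambda,
 \qquad
 \op{E_1}\leq16\eta\sqrt k.\qedhere
\]
\end{proof}

\end{document}
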